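# A Bayesian predictive information criterion with minimax-rate bias for weakly dependent time series and random fields

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We study bias correction of the posterior mean of the loglikelihood for identically distributed but dependent data, observed at the $n=s^d$ sites of a cube in $\mathbb Z^d$. A criterion is constructed from posteriors in which blocks of rapidly decreasing size are deleted. It requires no knowledge of the dependence. Let $\psi$ be a nonincreasing rate function satisfying a doubling condition. For smooth regular models with a compact parameter space and bounded loglikelihood derivatives, the remaining bias is $O\{\psi(s)\}$ when the single-site mixing coefficients are of order $\psi$. For possibly singular models satisfying a root-$n$ localization condition, it is $O\{\psi(s)/n\}$ when standardized loglikelihood sums have all moments and lie within $\psi(m)$ of $m$-dependent sums. No criterion improves on either rate in the worst case.

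*Some key words*: Block crossvalidation; Minimax bias; Model misspecification; Random field; Singular model.

## 1. INTRODUCTION

A Bayesian model can be assessed by the posterior mean of its expected loglikelihood (Spiegelhalter et al., 2002). Ando (2007, Theorem 1) estimated the bias of the empirical version of this quantity with error $o(n^{-1})$, allowing for misspecification, and obtained the criterion BPIC. His argument needs independent observations and an approximately normal posterior.

For independent data, Zhou (2020) admitted improper priors, Watanabe (2010a,b) treated singular models, and Iba & Yano (2022) treated general losses. Kariya (2026) evaluated higher-order errors of the posterior covariance correction in particular singular models. Yanagihara & Fujisawa (2012) corrected crossvalidation to higher orders for smooth point estimators.

For dependent data, Burman et al. (1994) and Racine (2000) separated training and validation observations by a gap. Li et al. (2020) derived an asymptotically unbiased criterion for plug-in prediction in regular misspecified models. Kadhem (2025, 2026) proposed adding posterior covariances between observations to Watanabe's penalty. These works do not determine how small the remaining bias can be made.

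This paper determines its exact order for two classes of dependent data, and gives one criterion that attains both rates. The first class consists of mixing fields fitted by smooth regular models with bounded derivatives on a compact parameter space. For a time series with $\beta$-mixing rate $m^{-a}$, Markov or not, the optimal error is of order $n^{-a}$, with no logarithmic or other loss. The second class consists of fields approximable by finitely dependent ones in all moments, fitted by localized but possibly singular models. The results hold in every lattice dimension.

## 2. TELESCOPING PREDICTIVE INFORMATION CRITERION

### 2·1. *Preliminaries*

Let $D=\{1,\ldots,s\}^d$, with $s\ge12$ and $n=s^d$, and measure distance between sites by the maximum norm. The observations $y_t$ $(t\in D)$ are random vectors with a common unknown distribution. Stationarity is not assumed.

Write $\ell_t(\gamma)=\log f(y_t|\gamma)$ and $\mu(\gamma)=E\ell_t(\gamma)$, assumed finite. The vector $y_t$ may include covariates and lagged responses, in which case $f$ is a conditional density. Site-specific random effects are integrated out, and hyperparameters are either fixed or included in $\gamma$. For a possibly improper prior $\pi$, the posterior is $\Pi(d\gamma)\propto\exp\{\sum_t\ell_t(\gamma)\}\pi(d\gamma)$.

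For a signed measure $Q$ write $Q(g)=\int g\,dQ$, and let $\bar\ell_S$ be the average of $\ell_t$ over a set of sites $S$. The target, its empirical version and the bias are those of Ando (2007):
$$
\eta=\Pi(\mu),\qquad \hat\eta=\Pi(\bar\ell_D),\qquad b=E(\hat\eta-\eta).
$$

### 2·2. *Construction of the criterion*

Put $r_j=1/(j+1)!$ and $h_j=\lfloor sr_j/6\rfloor$, and let $k$ be the last index with $h_k\ge1$. Cut each side of $D$ into 12 intervals whose lengths differ by at most one, giving $12^d$ cells.

Fix a cell $V$. Set $V_1=V$, and let $B_1$ consist of the sites of $D$ within distance $h_1$ of $V_1$. For $2\le j\le k$, let $B_j\subset D$ be a cube of side $3h_j$, and let $V_j$ be its central cube of side $h_j$. Choose the blocks to be disjoint, without reference to the data. This is possible because $B_1$ has sides at most $s/3$ and the other sides total less than $s/6$. The remaining set $B_0$ has at least $n/2$ sites.

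For $A\subset\{1,\ldots,k\}$, delete the blocks indexed by $A$ and transfer their weight to $B_0$:
$$
w_t(A)=\begin{cases}0,&t\in B_j,\ j\in A,\\ 1,&t\in B_j,\ j\ge1,\ j\notin A,\\ 1+\sum_{j\in A}|B_j|/|B_0|,&t\in B_0.\end{cases}
$$
These weights lie in $[0,2]$ and sum to $n$. Let $\Pi_A(d\gamma)\propto\exp\{\sum_tw_t(A)\ell_t(\gamma)\}\pi(d\gamma)$, and define
$$
Q_j=\sum_{A\subset\{1,\ldots,j-1\}}(-1)^{|A|}\Pi_{A\cup\{j\}},\qquad R=\sum_{A\subset\{1,\ldots,k\}}(-1)^{|A|}\Pi_A .
$$
Grouping the sets in $R$ by their largest element gives
$$
\Pi=Q_1+\cdots+Q_k+R. \tag{1}
$$

Since $Q_j$ does not involve the data in $B_j$, it can be validated on $V_j$. We therefore set
$$
\hat b(V)=\Pi(\bar\ell_V)-\sum_{j=1}^kQ_j(\bar\ell_{V_j}),\qquad \hat b=\sum_V\frac{|V|}{n}\,[\hat b(V)], \tag{2}
$$
where $[\,\cdot\,]$ denotes truncation to the interval from $-1$ to $1$. The telescoping predictive information criterion is
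$$
\text{TPIC}=-2n\hat\eta+2n\hat b .
$$

With $e_t=\ell_t-\mu$, identity (1) yields
$$
\hat b(V)=\Pi(\bar e_V)+R(\mu)-\sum_{j=1}^kQ_j(\bar e_{V_j}). \tag{3}
$$
The weighted average of the first term over cells is exactly $\hat\eta-\eta$.

Validation across a gap is due to Burman et al. (1994) and Racine (2000), and iterated differences are familiar from the higher-order jackknife (Schucany et al., 1971). The additional device here is the decreasing block size. The leading terms have gaps comparable with $s$. Short gaps occur only in terms that earlier differences have already made small.

### 2·3. *Main results*

Throughout, $\psi$ is a positive nonincreasing function on $[1,\infty)$ with $\psi(1)=1$ and $\psi(m)\le2^a\psi(2m)$ for some $a>0$. An example is $\psi(m)=m^{-a}$. Constants $C$ and $c$ depend only on $d$, $a$, the orders of the moments and derivatives concerned, and the fixed quantities in the conditions.

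*Condition* 1. The parameter space $\Gamma$ is a compact box in $\mathbb R^p$. The function $\log f(y|\gamma)$ is infinitely differentiable in $\gamma$, and each derivative of positive order is bounded uniformly in $(y,\gamma)$. The prior density is proportional to $\pi_1\pi_0^n$, with $\pi_0$ and $\pi_1$ fixed, positive and smooth. For some $\gamma_0$ at distance at least $1/M$ from the boundary, $H=\mu+\log\pi_0$ satisfies
$$
H(\gamma)\le H(\gamma_0)-|\gamma-\gamma_0|^2/M\qquad(\gamma\in\Gamma).
$$

*Condition* 2. For all $t$ and integers $m\ge1$, the strong mixing coefficient between $y_t$ and $\{y_u:|u-t|\ge m\}$ is at most $M\psi(m)$.

Condition 1 allows the prior information to grow with $n$, as in Ando (2007). Condition 2 uses the single-site coefficient of Bolthausen (1982). For a $\beta$-mixing time series this coefficient is at most $3\beta(m)$, by comparison with the product of the laws of the past, present and future.

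THEOREM 1. *Under Conditions* 1 *and* 2,
$$
|b-E\hat b|\le C\psi(s),\qquad E|n\hat b|\le C\sum_{m=1}^sm^{d-1}\psi(m).
$$

The next two conditions permit unbounded loglikelihoods and nonnormal posteriors. We write $\|\cdot\|_q$ for the $L^q$ norm. A field is $m$-dependent if its restrictions to any two sets more than $m$ apart are independent.

*Condition* 3. There is a representation
$$
\ell_t(\gamma)=\mu(\gamma)+c_t+\langle\xi_t,\theta(\gamma)\rangle,
$$
where $c_t$ is real, $\xi_t$ and the nonrandom $\theta(\gamma)$ lie in a separable Hilbert space, and $c_t$ and $\xi_t$ have mean zero. For some constant $\mu_*$, $|\mu-\mu_*|\le M(1+\|\theta\|^2)$. The probability measure $\rho(d\gamma)\propto e^{n\mu(\gamma)}\pi(d\gamma)$ exists and, for some $\kappa\ge2$,
$$
\int\exp\{n\|\theta(\gamma)\|^\kappa/M\}\,\rho(d\gamma)\le M. \tag{4}
$$

*Condition* 4. For each integer $m\ge1$ there is a mean-zero $m$-dependent field $\xi^{(m)}$ such that, for all $q\ge2$ and $S\subset D$,
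$$
\Big\|\sum_{t\in S}\xi_t\Big\|_q\le M_q|S|^{1/2},\qquad \Big\|\sum_{t\in S}(\xi_t-\xi_t^{(m)})\Big\|_q\le M_q\psi(m)|S|^{1/2}.
$$

Sufficient conditions are given in §4. The case $\kappa=2$ is root-$n$ localization.

THEOREM 2. (i) *Under Condition* 3 *with $\kappa=2$ and Condition* 4,
$$
|b-E\hat b|\le C\psi(s)/n,\qquad \|n\hat b\|_q\le C\quad(q\ge2).
$$

(ii) *Suppose that Condition* 3 *holds with any $\kappa\ge2$, and that Condition* 4 *holds with $\psi(m)=m^{-a}$ for every $a$, with constants that may depend on $a$. Then $b-E\hat b=O(n^{-K})$ for every $K$.*

The rates in Theorems 1 and 2(i) are optimal, even among strictly stationary fields on $\mathbb Z^d$. Any estimator of $E\eta$ can be written as $\hat\eta-T$, so it suffices to consider estimators $T$ of $b$. A nonintegrable $T$ is regarded as having infinite bias.

THEOREM 3. *For suitable constants $M$, $M_q$ and $c>0$, the following statements hold for all large $s$ and every statistic $T$.*

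(i) *Take any model and prior satisfying Condition* 1 *for two marginal distributions with different maximizers $\gamma_0$. Some strictly stationary field satisfying Conditions* 1 *and* 2 *has $|b-ET|\ge c\psi(s)$. When $d=1$, it can be chosen with $\beta(m)\le M\psi(m)$.*

(ii) *Take the model $N(\gamma,1)$ with a flat prior. Some stationary Gaussian field satisfying Condition* 3 *with $\kappa=2$ and Condition* 4 *has $|b-ET|\ge c\psi(s)/n$.*

In the setting of Theorem 3(i), Ando's accuracy $o(n^{-1})$ is therefore uniformly attainable if and only if $m^d\psi(m)\to0$. Summability of the mixing coefficients over the lattice is not needed. The proofs are in Appendices 1–3.

## 3. A SIMPLE EXAMPLE

Consider the model $N(\gamma,1)$ with a flat prior. Condition 3 holds with $\kappa=2$, $\xi_t=y_t-Ey_t$ and $\theta(\gamma)=\gamma-Ey_t$, uniformly in the true mean. The posterior is $N(\bar y_D,1/n)$, so $b=\operatorname{var}(\bar y_D)$.

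The penalty of BPIC becomes the sample variance as the prior flattens. For a Gaussian first-order autoregression with unit variance and autocorrelation $1/2$, this penalty tends to 1, whereas $nb$ tends to 3.

Here $e_t$ is affine in $\gamma$ and $\mu$ is quadratic. For $k\ge3$, the remainder and the terms with $j\ge3$ in (3) vanish, leaving
$$
\hat b(V)=\frac{|B_1|}{n}\,(\bar y_{V_1}-\bar y_{V_2})(\bar y_{B_1}-\bar y_{B_0}).
$$
If the field is $h_2$-dependent, this has mean $\operatorname{cov}(\bar y_V,\bar y_D)$. Its weighted average over cells, before truncation, is then exactly unbiased for $b$.

## 4. REGULAR AND SINGULAR EXAMPLES

### 4·1. *Regular models*

Retain the assumptions of Condition 1 on $\Gamma$, the prior and $H$, with $H$ twice continuously differentiable. In place of bounded derivatives, suppose that $e_t$ is an integrable element of the Sobolev space $W^{p+1,2}(\Gamma)$.

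Take $\xi_t=e_t$ and $c_t=e_t(\gamma_0)$, and let $\theta(\gamma)$ represent evaluation at $\gamma$ minus evaluation at $\gamma_0$. Then $\|\theta(\gamma)\|\le C|\gamma-\gamma_0|$. The density of $\rho$ is at most $Cn^{p/2}\exp(-cn|\gamma-\gamma_0|^2)$, so Condition 3 holds with $\kappa=2$.

### 4·2. *Singular models*

Let $\pi$ be proper, $\mu$ bounded and $\mu_*=\sup\mu$. Suppose that
$$
\|\theta\|^\kappa\le C(\mu_*-\mu),\qquad \pi(\mu_*-\mu\le2\epsilon)\le C\pi(\mu_*-\mu\le\epsilon)\quad(\epsilon>0). \tag{5}
$$
Then (4) follows from
$$
\int e^{n(\mu-\mu_*)/2}d\pi=\int_0^\infty e^{-x}\pi(\mu_*-\mu\le2x/n)\,dx\le C\int e^{n(\mu-\mu_*)}d\pi .
$$

In the standard form of Watanabe (2009, Chs 6–7), the parameter space is covered by finitely many charts. In each, $\mu_*-\mu=u^{2\nu}$ and the loglikelihood ratio is $u^\nu g(y_t,u)$, for a multi-index $\nu$. The prior mass of $\{\mu_*-\mu\le\epsilon\}$ is comparable to a power of $\epsilon$ times a power of $\log(1/\epsilon)$.

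Suppose that $g(y_t,\cdot)$ is integrable in a Sobolev space embedded in the continuous functions. Take its centred version as $\xi_t$, and take $\theta$ to be $u^\nu$ times evaluation at $u$. This gives (5) with $\kappa=2$. The nonrenormalizable example of Watanabe (2010b), with a uniform prior on a compact interval about the optimum, satisfies (5) with $\kappa=4$.

### 4·3. *Dependence*

Condition 4 is a version for sums of the approximability used by Hörmann & Kokoszka (2010). By the Marcinkiewicz–Zygmund inequality in Hilbert space, it holds for every $\psi$ when the $\xi_t$ are independent with uniformly bounded moments of each order.

More generally, let such $\xi_t$ be functions of an independent field $(\zeta_u)$, and suppose that for some $v>d/2$ and every $q$,
$$
\|\xi_t-E(\xi_t\mid\zeta_u:|u-t|\le m)\|_q\le C_qm^{-v}.
$$
The difference of the conditional expectations at radii $m$ and $2m$ is a mean-zero $4m$-dependent field. Its sum over $S$ splits into $(4m+1)^d$ sums of independent terms, and so has $L^q$ norm at most $Cm^{d/2-v}|S|^{1/2}$. Summation over dyadic radii gives Condition 4 with $\psi(m)=m^{d/2-v}$.

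## 5. SOME OBSERVATIONS ABOUT TPIC

*Remark* 1. *Invariance.* Formula (2) involves only posterior means of loglikelihoods. It is invariant to reparameterization and needs no mode, derivative or matrix inverse.

*Remark* 2. *Cost and variability.* At most $12^d2^k$ posteriors are required. This is $n^{o(1)}$, since $(k+1)!\le s$; a series of length 1000 has $k=4$. The theorems control the mean and size of $n\hat b$, but do not assert that its variance vanishes. They concern exact posteriors, and no numerical comparison is made here.

*Remark* 3. *Scope.* The moment assumptions are stronger than a first-order expansion requires. Models with several distinct optimal densities are not covered. Nor are marginal likelihoods that fail to factorize as in §2·1.

## APPENDIX 1

### *Proof of Theorem* 1

We first record facts used in both upper bounds. For $j\le k$, $h_j$ is comparable to $sr_j$, and $|V_j|/n$ and $|B_j|/n$ are comparable to $r_j^d$. Moreover,
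$$
r_{k+1}<6/s,\qquad \psi(h_j)\le Cr_j^{-a}\psi(s),\qquad \psi(s)\ge(2s)^{-a}. \tag{A1}
$$

Fix an integer $K\ge a+d+3$, and put $l=2K+2$ and $I_j=\{i\ge1:j-l\le i<j\}$. Then
$$
2^j\prod_{i\in I_j}r_i^{1/2}\le Cr_j^K\qquad(j\ge1). \tag{A2}
$$
For $j\le l$ this is a choice of constant. For $j>l$, the left side is at most $2^j(j+1)^{l^2/2}r_j^{K+1}$, and $2^j(j+1)^{l^2/2}r_j$ is bounded.

For a smooth map $F$ and any $I\subset\{1,\ldots,j-1\}$, the alternating sum of $F(x+\sum_{i\in A}\Delta_i)$ over $A\subset\{1,\ldots,j-1\}$ is a sum of at most $2^j$ terms
$$
\pm\int_{[0,1]^I}\nabla^{|I|}F\Big(x'+\sum_{i\in I}\tau_i\Delta_i\Big)[\Delta_i:i\in I]\,d\tau . \tag{A3}
$$
Here $x'$ is $x$ plus some of the remaining $\Delta_i$. Every argument lies in the convex hull of the original points.

Now assume Conditions 1 and 2. Subtracting from $\ell_t$ its value at a fixed parameter changes neither $b$ nor $\hat b$, because $\Pi-Q_1$ and $Q_2,\ldots,Q_k$ have total mass zero. We may thus take $\ell_t$ to be bounded. In this appendix $\|\cdot\|$ is the $C^{l+2}(\Gamma)$ norm. For a smooth function $x$, let $\Pi^x$ have density proportional to $\pi_1e^{n(H+x)}$.

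LEMMA A1. *There is $\delta>0$ such that, for $\|x\|\le\delta$, $0\le i\le l$ and smooth $g,x_1,\ldots,x_i$,*
$$
|\nabla_x^i\Pi^x(g)[x_1,\ldots,x_i]|\le C\|g\|\,\|x_1\|\cdots\|x_i\|.
$$

*Proof.* Normalize the directions to have norm one, and put $H_\tau=H+x+\sum_\nu\tau_\nu x_\nu$ for $\tau$ near zero. Choose a small radius $\varrho$ and then a small $\delta$. By Condition 1, the Hessian of $H_\tau$ is at most $-I/M$ within $2\varrho$ of $\gamma_0$, and its unique maximizer $\gamma_\tau$ is within $\varrho/4$ of $\gamma_0$. Also, $H_\tau(\gamma)\le H_\tau(\gamma_\tau)-c$ whenever $|\gamma-\gamma_\tau|\ge\varrho/2$.

The implicit function theorem bounds the first $l$ derivatives of $\gamma_\tau$. Hence, for $|u|\le\varrho$, the matrix
$$
J(\tau,u)=\int_0^1(1-\lambda)\nabla^2H_\tau(\gamma_\tau+\lambda u)\,d\lambda
$$
has $l$ bounded derivatives in $\tau$ and is at most $-I/(2M)$.

Let $\chi$ be a smooth cutoff, equal to one for $|u|\le\varrho/2$ and zero for $|u|\ge\varrho$. Use $\chi(\gamma-\gamma_\tau)$ to split the integral
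$$
N_g(\tau)=n^{p/2}\int g\pi_1\exp[n\{H_\tau(\gamma)-H_\tau(\gamma_\tau)\}]\,d\gamma .
$$
The inner part equals
$$
\int\chi(n^{-1/2}z)\,(g\pi_1)(\gamma_\tau+n^{-1/2}z)\exp\{z^{\mathrm T}J(\tau,n^{-1/2}z)z\}\,dz .
$$
The derivatives of its integrand up to order $l$ are bounded by $C\|g\|(1+|z|)^{2l}e^{-|z|^2/(2M)}$. Those of the outer part are bounded by $C\|g\|n^{p/2+l}e^{-cn}$. Finally, $N_1\ge c$, by integration over $|z|\le\varrho/2$. Differentiating $N_g/N_1$ gives the result. □

LEMMA A2. *Let $X(S)=n^{-1}\sum_{t\in S}e_t$, and let $q>a/d$ be an integer. For all $t$, $m$ and $S\subset D$,*
$$
E\|E(e_t\mid y_u:|u-t|\ge m)\|\le C\psi(m),
$$
$$
E\|X(S)\|^2\le\frac Cn\sum_{m=1}^sm^{d-1}\psi(m),\qquad E\|X(S)\|^{2q}\le C\psi(s).
$$

*Proof.* On a box, $\|g\|\le C\sum_{|\nu|\le l+2+p}\int|\partial^\nu g|$. By Minkowski's inequality, it suffices to treat the bounded mean-zero scalars $\partial^\nu e_t(\gamma)$, uniformly in $\gamma$.

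We use the standard inequality $|\operatorname{cov}(U,W)|\le4\alpha\|U\|_\infty\|W\|_\infty$, where $\alpha$ is the strong mixing coefficient. Taking $W$ to be the sign of the conditional expectation proves the first bound. Summing covariances proves the second.

For the third, we count gaps in the manner of Doukhan & Louhichi (1999). For a tuple of $2q$ sites, let $g=\max_i\min_{i'\ne i}|t_i-t_{i'}|$. The corresponding product has expectation at most $C\psi(g\vee1)$ in absolute value.

If $g\le m\le2s$ with $m\ge1$, joining sites within distance $m$ produces at most $q$ components. There are therefore at most $Cn^qm^{dq}$ such tuples. Grouping the gaps dyadically bounds the normalized moment by
$$
C\psi(s)\sum_{m\le2s,\ m\text{ dyadic}}(m/s)^{dq-a}\le C\psi(s).\qquad\square
$$

*Proof of Theorem* 1. Since $b$ and $\hat b$ are bounded, we may take $s$ large. Fix a cell $V$. The weights sum to $n$, so $\Pi_A=\Pi^{x(A)}$, where
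$$
x(A)=X(D)+\sum_{j\in A}\Delta_j,\qquad \Delta_j=\frac{|B_j|}{|B_0|}X(B_0)-X(B_j),\qquad \|\Delta_j\|\le Cr_j .
$$

Let $\Omega$ be the event that $\sum_{i=0}^k\|X(B_i)\|\le\delta/2$. Define $\Omega_j\supset\Omega$ by omitting the term $i=j$. The terms beyond a fixed index contribute at most $\delta/4$ deterministically. Applying Lemma A2 and Markov's inequality to the others gives
$$
\operatorname{pr}(\Omega^c)\le C\psi(s). \tag{A4}
$$

On $\Omega_j$ we have $\|x(A)\|\le\delta$ whenever $j\in A$, and on $\Omega$ this holds for every $A$. Lemma A1 and (A1)–(A3), with $I=I_j$ and $I=I_{k+1}$ respectively, yield
$$
|Q_j(g)|\le Cr_j^K\|g\|\ \text{ on }\Omega_j,\qquad |R(\mu)|\le Cs^{-K}\ \text{ on }\Omega. \tag{A5}
$$

Consider the auxiliary variable
$$
b^\circ(V)=\Pi(\bar e_V)-\sum_{j=1}^k1_{\Omega_j}Q_j(\bar e_{V_j}),
$$
which is bounded by (A5). Both $Q_j$ and $\Omega_j$ depend only on observations outside $B_j$. Conditioning on these observations and using Lemma A2, we obtain
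$$
|E\{1_{\Omega_j}Q_j(\bar e_{V_j})\}|\le Cr_j^K\psi(h_j)\le Cr_j^{K-a}\psi(s).
$$
These bounds are summable in $j$. Hence
$$
\Big|b-\sum_V\frac{|V|}nEb^\circ(V)\Big|\le C\psi(s). \tag{A6}
$$

It remains to compare $b^\circ(V)$ with $[\hat b(V)]$. On $\Omega$, retaining one random factor in (A3) gives
$$
|(\Pi-Q_1)(g)|\le C\|\Delta_1\|\|g\|,\qquad |Q_j(g)|\le Cr_j^{K-1}\|\Delta_{j-1}\|\|g\|\quad(j\ge2).
$$
Put $Y=\sum_{j=1}^kr_j\{\|\Delta_j\|+\|X(V_j)\|\}$. Since $\|\bar e_{V_j}\|\le Cr_j^{-d}\|X(V_j)\|$ and $K\ge d+3$, equations (3) and (A5) imply that, on $\Omega$,
$$
|\hat b(V)|\le CY^2+Cs^{-K},\qquad |\hat b(V)-b^\circ(V)|\le Cs^{-K}. \tag{A7}
$$

By Minkowski's inequality, $Y$ satisfies both moment bounds of Lemma A2. Thus, outside an event of probability $O\{\psi(s)\}$, the event $\Omega$ occurs and truncation is inactive. As $[\hat b(V)]$ and $b^\circ(V)$ are bounded,
$$
E\big|[\hat b(V)]-b^\circ(V)\big|\le C\psi(s).
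$$
Together with (A6), this proves the first assertion. By (A4) and (A7), $E|[\hat b(V)]|\le CEY^2+C\psi(s)$. Lemma A2 and the monotonicity of $\psi$ now give the second. □

## APPENDIX 2

### *Proof of Theorem* 2

Here $\|\cdot\|$ is the Hilbert norm. Put $v=n^{1/2}\theta$, $\rho_z\propto e^{\langle z,v\rangle}\rho$ and $F(z)=\rho_z(v)$. Let $\delta=1/(2\kappa-2)$ and $\sigma=n^{1/2-\delta}$, so that $\sigma=1$ when $\kappa=2$.

LEMMA A3. *Under Condition* 3, *for every $i\ge0$,*
$$
\|\nabla^iF(z)\|\le C\sigma^{i+1}(1+\|z\|)^{i+1},\qquad \|\nabla^i\rho_z(\mu-\mu_*)\|\le C\sigma^i(1+\|z\|)^{i+2}.
$$

*Proof.* Set $u=n^{1/\kappa}\|\theta\|$ and $\omega=n^{1/2-1/\kappa}\|z\|$. Young's inequality gives
$$
|\langle z,v\rangle|\le\omega u\le u^\kappa/(2M)+C\omega^{\kappa/(\kappa-1)}.
$$
By (4) and Jensen's inequality, the normalizing constant of $\rho_z$ is finite and at least $e^{-C\omega}$. Therefore
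$$
\rho_z\{e^{u^\kappa/(2M)}\}\le\exp\{C(1+\omega)^{\kappa/(\kappa-1)}\}.
$$
Integrating the resulting tail bound gives $\rho_z(u^i)\le C(1+\omega)^{i/(\kappa-1)}$, and hence $\rho_z(\|v\|^i)\le C\sigma^i(1+\|z\|)^i$.

The same domination justifies differentiation under the integral. The derivatives are joint cumulants of $v$, or of $\mu-\mu_*$, with $i$ linear functionals of $v$. Hölder's inequality and $|\mu-\mu_*|\le M(1+\|v\|^2/n)$ complete the proof. □

*Proof of Theorem* 2. Fix a cell $V$, and write
$$
n^{-1/2}\sum_tw_t(A)\xi_t=Z+\sum_{j\in A}\Delta_j,\qquad U_j=n^{1/2}\bar\xi_{V_j},\qquad G_j=Q_j(v).
$$
Then $\Pi_A$ is $\rho_z$ at $z=Z+\sum_{j\in A}\Delta_j$. Condition 4 gives
$$
\|Z\|_q\le C,\qquad\|\Delta_j\|_q\le Cr_j^{d/2},\qquad\|U_j\|_q\le Cr_j^{-d/2}. \tag{A8}
$$
In particular, $\|Z\|+\sum_j\|\Delta_j\|$ has bounded moments of every order, and it dominates every argument in (A3). The $c_t$ cancel in (3), leaving
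$$
n\hat b(V)=\langle U_1,F(Z)\rangle+nR(\mu-\mu_*)-\sum_{j=1}^k\langle U_j,G_j\rangle. \tag{A9}
$$
The weighted average of the first term over cells is $\langle Z,F(Z)\rangle$, whose mean is $nb$.

(i) Lemma A3, (A1)–(A3) and Hölder's inequality give
$$
\|G_j\|_q\le Cr_j^K,\qquad\|R(\mu-\mu_*)\|_q\le Cs^{-K}.
$$
Thus $\|n\hat b(V)\|_q\le C$ for every $q$, which proves the moment bound. Truncation changes $E\hat b(V)$ by at most $E|\hat b(V)|^q\le Cn^{-q}$. For large $q$, both this and $s^{-K}$ are $O\{\psi(s)/n\}$.

Fix $j$, and use primes for quantities computed from $\xi^{(h_j)}$ in place of $\xi$. The variable $G'_j$ involves only sites outside $B_j$. It is therefore independent of the mean-zero variable $U'_j$, and $E\langle U_j',G_j'\rangle=0$.

By Condition 4, the differences $Z-Z'$, $\Delta_i-\Delta_i'$ and $U_j-U_j'$ satisfy (A8) with an extra factor $\psi(h_j)$. Differentiate (A3) along the segment from $\xi$ to $\xi^{(h_j)}$. Each resulting term either replaces one $\Delta_i$ by $\Delta_i'-\Delta_i$, or adds a derivative in a direction with $L^q$ norm $O\{\psi(h_j)\}$. Consequently $\|G_j-G_j'\|_2\le Cr_j^K\psi(h_j)$, and
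$$
|E\langle U_j,G_j\rangle|\le\|U_j-U_j'\|_2\|G_j\|_2+\|U_j'\|_2\|G_j-G_j'\|_2\le Cr_j^{K-d/2-a}\psi(s).
$$
Summing over $j$ in (A9) and averaging over cells proves (i).

(ii) Both $k$ and $2^k$ are $n^{o(1)}$. For any fixed $l\ge1$, applying (A3) to the last $l$ directions gives
$$
\|G_j\|_q\le n^{o(1)}\sigma(\sigma r_j^{d/2})^l,\qquad \|R(\mu-\mu_*)\|_q\le n^{o(1)-l\delta}. \tag{A10}
$$
For $j\le l$, the first bound follows instead with $I=\emptyset$, since $\sigma r_j^{d/2}\ge c$.

Taking $l=1$ for $G_j$ and $l=2$ for $R$ shows that $\|\hat b(V)\|_q\le n^{o(1)-2\delta}$ for every $q$. The effect of truncation is thus smaller than every power of $1/n$. The same is true of the remainder, since $l$ in (A10) is arbitrary.

If $r_j^d\le n^{\delta-1}$, then $\sigma r_j^{d/2}\le n^{-\delta/2}$, and (A10) with large $l$ makes $E\langle U_j,G_j\rangle$ smaller than any prescribed power of $1/n$. Otherwise $h_j\ge cn^{\delta/d}$, and the coupling argument in (i), with $I=\emptyset$, gives
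$$
|E\langle U_j,G_j\rangle|\le C2^j\sigma^2r_j^{-d/2}h_j^{-a}\le n^{3/2-a\delta/d+o(1)}.
$$
As $a$ is arbitrary, summation over $j$ proves (ii). □

## APPENDIX 3

### *Proof of Theorem* 3

(i) Let $G^0$ and $G^1$ be the two marginal distributions, with maximizers $\gamma^0\ne\gamma^1$. Let $P_0$ and $P_1$ be the corresponding independent laws on $D$. Normalize $\ell_t$ to be bounded, as in Appendix 1.

We construct two further fields, using a hard-core thinning of the type in Matérn (1986). Each site of $\mathbb Z^d$ is independently a seed with probability $\lambda=\epsilon\psi(s)/n$, where $\epsilon$ is a small constant. A seed is kept if no other seed lies within distance $3s$. The probability $\lambda'$ that a site is a kept seed lies between $\lambda/2$ and $\lambda$.

Each kept seed is the lowest corner of a marked box with sides $s(3+\varsigma_i)/2$ $(i=1,\ldots,d)$. The sign vectors $\varsigma\in\{-1,1\}^d$ are independent and uniform, subject to $\prod_i\varsigma_i=1$ for the first field and $\prod_i\varsigma_i=-1$ for the second. Given the marks, draw the $y_t$ independently, from $G^1$ at marked sites and $G^0$ elsewhere. Call the resulting laws on $D$ $P_+$ and $P_-$.

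Both fields are strictly stationary and $10s$-dependent. Removing all seeds within $5s$ of a site $t$ changes the field with probability $O\{\epsilon\psi(s)\}$. It makes $y_t$ independent of the other observations and, when $d=1$, makes the past up to $t$ independent of the future. Since $\psi(s)\le C\psi(m)$ for $m\le10s$, the mixing requirements hold. Condition 1 also holds, with a suitable $M$, because the marginal laws are within $O(\epsilon)$ of $G^0$.

At most one marked box meets $D$. In coordinate $i$, each possible nonempty proper intersection with $\{1,\ldots,s\}$ arises from exactly one translation. The full interval arises from $1+s/2+s\varsigma_i/2$ translations. Products of fewer than $d$ distinct signs have the same mean in both constructions. Hence each nonempty proper subset of $D$ is the marked set with the same probability in the two fields. The probabilities that all of $D$ is marked differ by $w=2\lambda'(s/2)^d$, which is comparable to $\epsilon\psi(s)$. Thus
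$$
P_+-P_-=w(P_1-P_0),\qquad\|P_\pm-P_0\|_{\rm TV}\le Cw. \tag{A11}
$$

Define the bounded bilinear form $\Lambda(g,P)=E_P\{\Pi(g)\}$, so that $E_P\eta=\Lambda(\mu_P,P)$. Let $\mathcal E_i$ be the value of $b-ET$ under $P_i$. Both $E\hat\eta$ and $ET$ are linear in $P$, and (A11) gives $\mu_+-\mu_-=w(\mu_1-\mu_0)$. Also,
$$
\Lambda(\mu_+,P_+)-\Lambda(\mu_-,P_-)=w\{\Lambda(\mu_1-\mu_0,P_0)+\Lambda(\mu_0,P_1-P_0)\}+O(w^2).
$$
It follows that
$$
\mathcal E_+-\mathcal E_--w(\mathcal E_1-\mathcal E_0)=w\Lambda(\mu_1-\mu_0,P_1-P_0)+O(w^2). \tag{A12}
$$

By the uniform law of large numbers, the posterior concentrates at $\gamma^i$ under $P_i$ $(i=0,1)$. With $H_i=\mu_i+\log\pi_0$, the coefficient of $w$ on the right of (A12) tends to
$$
\{H_1(\gamma^1)-H_1(\gamma^0)\}+\{H_0(\gamma^0)-H_0(\gamma^1)\}>0 .
$$
For small fixed $\epsilon$ and large $s$, one of the four errors is therefore at least $cw$ in absolute value.

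(ii) We use the familiar confounding of a mean with a rank-one covariance component; compare Yap (2026). Let $W$ be convolution on $\mathbb Z^d$ with the kernel $n^{-1}1(|u|\le s)$. Its norm on $\ell^2$ is at most $3^d$. Put $w=3^{-d}\psi(s)/2$ and $y=\xi=(I+wW)^{1/2}\zeta$, where $\zeta$ is standard Gaussian white noise.

Truncating the binomial series after degree $i=\lfloor m/(2s)\rfloor$ gives an $m$-dependent field. The omitted operator has norm at most
$$
2(3^dw)^{i+1}\le2^{-i}\psi(s)\le C\psi(m).
$$
Condition 4 follows from the equivalence of Gaussian moments, and Condition 3 was checked in §3.

On $D$, this field has covariance matrix $I+(w/n)11^{\mathrm T}$, so $b=(1+w)/n$. Its law on $D$ is also the mixture of independent $N(u,1)$ samples over $u\sim N(0,w/n)$. Each component of the mixture satisfies the conditions and has $b=1/n$. By Fubini's theorem, $ET$ under the dependent field is the average of its values under the components. Hence $|b-ET|\ge w/(2n)$ for the dependent field or for some component. □

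## REFERENCES

ANDO, T. (2007). Bayesian predictive information criterion for the evaluation of hierarchical Bayesian and empirical Bayes models. *Biometrika* **94**, 443–58.

BOLTHAUSEN, E. (1982). On the central limit theorem for stationary mixing random fields. *Ann. Prob.* **10**, 1047–50.

BURMAN, P., CHOW, E. & NOLAN, D. (1994). A cross-validatory method for dependent data. *Biometrika* **81**, 351–8.

DOUKHAN, P. & LOUHICHI, S. (1999). A new weak dependence condition and applications to moment inequalities. *Stoch. Proces. Appl.* **84**, 313–42.

HÖRMANN, S. & KOKOSZKA, P. (2010). Weakly dependent functional data. *Ann. Statist.* **38**, 1845–84.

IBA, Y. & YANO, K. (2022). Posterior covariance information criterion for arbitrary loss functions. arXiv:2206.05887.

KADHEM, S. K. (2025). Covariance-corrected WAIC for Bayesian sequential data models. arXiv:2509.17980.

KADHEM, S. K. (2026). On WAIC for dependent data: a covariance-corrected framework with linear-time complexity. arXiv:2608.14895.

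KARIYA, N. (2026). Resolving structure in singular Bayesian learning: sample insertion, thermodynamic geometry, and higher-order response. arXiv:2612.41807.

LI, Y., YU, J. & ZENG, T. (2020). Deviance information criterion for latent variable models and misspecified models. *J. Economet.* **216**, 450–93.

MATÉRN, B. (1986). *Spatial Variation*, 2nd ed. Berlin: Springer.

RACINE, J. (2000). Consistent cross-validatory model-selection for dependent data: hv-block cross-validation. *J. Economet.* **99**, 39–61.

SCHUCANY, W. R., GRAY, H. L. & OWEN, D. B. (1971). On bias reduction in estimation. *J. Am. Statist. Assoc.* **66**, 524–33.

SPIEGELHALTER, D. J., BEST, N. G., CARLIN, B. P. & VAN DER LINDE, A. (2002). Bayesian measures of model complexity and fit (with Discussion). *J. R. Statist. Soc.* B **64**, 583–639.

WATANABE, S. (2009). *Algebraic Geometry and Statistical Learning Theory*. Cambridge: Cambridge University Press.

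WATANABE, S. (2010a). Equations of states in singular statistical estimation. *Neural Networks* **23**, 20–34.

WATANABE, S. (2010b). Asymptotic learning curve and renormalizable condition in statistical learning theory. arXiv:1001.2957.

YANAGIHARA, H. & FUJISAWA, H. (2012). Iterative bias correction of the cross-validation criterion. *Scand. J. Statist.* **39**, 116–30.

YAP, L. (2026). Variance estimation with dependence and heterogeneous means. arXiv:2603.11497.

ZHOU, S. (2020). Posterior averaging information criterion. arXiv:2009.09248.
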